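\documentclass[reqno]{amsart}

\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\risk}{\mathcal{R}}
\newcommand{\dd}{\mathrm{d}}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\Lip}{Lip}

\title[Risk Certificates under Covariate Shift]{Risk Certificates under Covariate Shift: A Counterexample and a Short Proof of the Sharp Corrected Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

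\begin{document}

\begin{abstract}
\noindent
\textbf{Proposition.}
Lipschitz constants of the loss and the predictor do not control the change of risk under a small Wasserstein covariate shift.
The main theorem of Gokavarapu, Gadde, Rajasekhar and Bhargava asserts that they do: the risk should grow by at most $L\rho$, where $L$ is the product of the two constants and $\rho$ is the radius.
A two-point example refutes this, so the theorem has no proof at its stated strength.
We prove a corrected form.
If the loss lies in $[0,1]$ and the conditional label law is $\kappa$-Lipschitz in total variation, the risk grows by at most $1-(1-L\rho)_+(1-\kappa\rho)_+$.
This value is attained for all $L,\kappa,\rho$.
The proof is one truncation followed by Jensen's inequality, and it uses no duality.
We also identify the label laws for which $L\rho$ is always valid, and recover $L\rho$ in one line when transport preserves labels.
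\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

\begin{proposition}[A two-point obstruction]\label{prop:two}
Write $\risk_\mu(f):=\E_{(X,Y)\sim\mu}\,\ell(f(X),Y)$.
Take $\cX=\R$, $\cY=\{0,1\}$, $\ell(u,y)=\min\{1,|u-y|\}$ and $f\equiv0$.
For $\rho>0$ put
\[
P=\tfrac34\,\delta_{(0,0)}+\tfrac14\,\delta_{(\rho,1)},
\qquad
Q=\tfrac14\,\delta_{(0,0)}+\tfrac34\,\delta_{(\rho,1)}.
\]
Then $P$ and $Q$ have the same conditional law of $Y$ given $X$, and their input marginals satisfy $W_1(P_X,Q_X)\le\rho$.
The loss is $1$-Lipschitz and the predictor is $0$-Lipschitz.
Yet $\risk_P(f)=\frac14$ and $\risk_Q(f)=\frac34$.
\end{proposition}

\begin{proof}
Both laws assign label $0$ to the input $0$ and label $1$ to the input $\rho$.
Moving mass $\frac12$ from $0$ to $\rho$ turns $P_X$ into $Q_X$ at cost $\rho/2$.
The loss of $f$ equals the label.
\end{proof}

The main theorem of \cite{GGRB} is announced there as Theorem~1.6 and made precise as Theorem~3.9.
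It concerns covariate shift with $W_1(P_X,Q_X)\le\rho$, an $L_\ell$-Lipschitz loss and an $L_f$-Lipschitz predictor.
Its conclusion is
\begin{equation}\label{eq:claim}
\risk_Q(f)\ \le\ \risk_P(f)+L\rho,\qquad L:=L_\ell L_f.
\end{equation}
In Proposition~\ref{prop:two} this reads $\frac34\le\frac14$.
\emph{The theorem is therefore false as stated.}
The announced version adds a finite-sample term $\mathsf{Stat}(n,\delta)$.
No such term that vanishes as $n\to\infty$ can help, because the gap $\frac12$ does not depend on $n$.
We prove corrected statements instead, directly from the definitions, and show that a correction of this kind is unavoidable.

Earlier work indicates what is missing.
Covariate shift and close input marginals are known to be insufficient for domain adaptation \cite{BLLP,BU}, and Proposition~\ref{prop:two} is an elementary instance of that phenomenon.
Valid transport bounds carry a term or a hypothesis involving the labels \cite{Courty,Shen}.
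The closest result is the general learning bound of Chen and Xia \cite{CX}, which compares conditional label laws at the two ends of an optimal transport plan.
For finitely many labels with the discrete metric, it implies the additive bound $(L+\kappa)\rho$ in Theorem~\ref{thm:sharp} below.
That additive bound is not new.
We add the exact worst-case value and its short proof.

\subsection{Assumptions and what they control}

Notation is fixed in Section~\ref{sec:prelim}.
As in \cite{GGRB}, losses take values in $[0,1]$.
Conditions (A1)--(A3) are the hypotheses of \cite[Theorem~3.9]{GGRB}.
Condition (K) is an addition.

\begin{assumption}[(A1) covariate shift]
For a single probability kernel $K$ from $\cX$ to $\cY$,
\[
P(\dd x,\dd y)=P_X(\dd x)K_x(\dd y),\qquad
Q(\dd x,\dd y)=Q_X(\dd x)K_x(\dd y),\qquad
W_1(P_X,Q_X)\le\rho.
\]
\end{assumption}

\begin{assumption}[(A2) slope of the loss]
Each map $\ell(\cdot,y)$ is $L_\ell$-Lipschitz on Euclidean $\R^m$.
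\end{assumption}

\begin{assumption}[(A3) slope of the predictor]
The map $f\colon\cX\to\R^m$ is $L_f$-Lipschitz.
\end{assumption}

\begin{assumption}[(K) slope of the label law]
For all $x,x'\in\cX$ we have $\TV(K_x,K_{x'})\le\kappa\|x-x'\|$.
\end{assumption}

\subsection{Main results}

The first theorem keeps the shift model and corrects the bound.

\begin{theorem}[Sharp certificate under covariate shift]\label{thm:sharp}
Under \textup{(A1)--(A3)} and \textup{(K)},
\[
\risk_Q(f)-\risk_P(f)\ \le\ 1-(1-L\rho)_+(1-\kappa\rho)_+\ \le\ (L+\kappa)\rho.
\]
For every $L,\kappa,\rho\ge0$ there is an instance in which the first inequality is an equality.
\end{theorem}

The second keeps the bound and changes the shift model.
Theorem~1.6 of \cite{GGRB} leaves its Wasserstein-type constraint unspecified.
It is true, with no statistical term, for the distance $W_1^{\mathrm{lab}}$ in which every point carries its label with it (Definition~\ref{def:W}).

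\begin{theorem}[The original bound under label-preserving shift]\label{thm:lab}
Under \textup{(A2)--(A3)}, for every law $P$ and every $\rho\ge0$,
\[
\sup_{Q:\ W_1^{\mathrm{lab}}(P,Q)\le\rho}\risk_Q(f)\ \le\ \risk_P(f)+L\rho.
\]
\end{theorem}

This is a form of the standard Lipschitz regularization bound; see \cite[Theorem~5]{Kuhn} and \cite[Proposition~1]{LR}.
We claim no novelty for it.

The third theorem shows what covariate shift requires of the labels.
Put
\begin{equation}\label{eq:D}
D(x,x'):=\int\ell(f(x'),y)\,(K_{x'}-K_x)(\dd y),
\qquad
\kappa_f:=\sup_{x\ne x'}\frac{|D(x,x')|}{\|x-x'\|}.
\end{equation}

\begin{theorem}[A label hypothesis is necessary]\label{thm:nec}
Fix a kernel $K$. Call $(P,Q,\rho)$ admissible if it satisfies \textup{(A1)} with this kernel.
\begin{enumerate}
\item[(i)] Fix $\ell,f$ satisfying \textup{(A2)--(A3)}.
There is a finite $C$ with $\risk_Q(f)\le\risk_P(f)+C\rho$ for all admissible triples if and only if $\kappa_f<\infty$.
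In that case $C=L+\kappa_f$ works.
\item[(ii)] Let $\cX$ be convex and fix $L\ge0$.
Inequality \eqref{eq:claim} holds for all admissible triples and all $\ell,f$ satisfying \textup{(A2)--(A3)} with $L_\ell L_f=L$ if and only if $K_x$ does not depend on $x$.
\end{enumerate}
\end{theorem}

\subsection{A tempting inference}

Covariate shift leaves the labeling rule unchanged.
It is tempting to conclude that labels play no part in the change of risk.
But an input that moves from $x$ to $x'$ receives a fresh label from $K_{x'}$.
Its loss can change even when its prediction does not.
Theorem~\ref{thm:sharp} accounts for this relabeling, and Theorem~\ref{thm:lab} excludes it.

\subsection{Plan}

Definitions are in Section~\ref{sec:prelim}.
Sections~\ref{sec:core1}--\ref{sec:core3} prove the three theorems in order.
Section~\ref{sec:failure} locates the faulty step in \cite{GGRB} and shows that training data cannot replace the missing hypothesis.
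Section~\ref{sec:examples} computes the constants in three models.

\section{Preliminaries}\label{sec:prelim}

\subsection{Losses and conditional risks}

The input space $\cX$ is a subset of a normed space, with at least two points and with its Borel $\sigma$-field.
The label space $\cY$ is any measurable space.
The loss $\ell\colon\R^m\times\cY\to[0,1]$ is measurable.
We write $t_+=\max\{t,0\}$ and
\[
h(x,y):=\ell(f(x),y),\qquad g(x):=\int h(x,y)\,K_x(\dd y).
\]
Under (A1), the risks $\risk_P(f)$ and $\risk_Q(f)$ are the means of $g$ under $P_X$ and $Q_X$.
Under (A2)--(A3),
\begin{equation}\label{eq:h}
|h(x',y)-h(x,y)|\ \le\ \min\{1,L\|x-x'\|\}\qquad\text{for all }x,x',y.
\end{equation}

\subsection{Distances between laws}

\begin{definition}[Two transport distances]\label{def:W}
The distance $W_1(P_X,Q_X)$ is the infimum of $\E\|X-X'\|$ over random pairs with $X\sim P_X$ and $X'\sim Q_X$.
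The distance $W_1^{\mathrm{lab}}(P,Q)$ is the infimum of $\E\|X-X'\|$ over random triples with $(X,Y)\sim P$ and $(X',Y)\sim Q$.
An empty infimum is $+\infty$.
In both cases $\|X-X'\|$ is required to be measurable, which is automatic for separable $\cX$.
\end{definition}

The second distance is transport with infinite cost for changing a label, as in \cite{SND}.
It is also known as a conditional Wasserstein distance \cite{CHSW}.

For probability measures on $\cY$ let $\TV(\mu,\nu):=\sup_A|\mu(A)-\nu(A)|$.
If $\varphi$ is measurable and $0\le\varphi\le c$, then
\begin{equation}\label{eq:tv}
\int\varphi\,\dd(\nu-\mu)
=\int_0^c\bigl(\nu\{\varphi>t\}-\mu\{\varphi>t\}\bigr)\,\dd t
\ \le\ c\,\TV(\mu,\nu).
\end{equation}

\section{Core result I}\label{sec:core1}

\subsection{The bound}

Set
\[
\omega(t):=1-(1-Lt)_+(1-\kappa t)_+,\qquad t\ge0.
\]
This function is continuous, nondecreasing, concave and at most $(L+\kappa)t$.
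Indeed, it vanishes if $L=\kappa=0$.
Otherwise it equals $(L+\kappa)t-L\kappa t^2$ up to $t=1/\max\{L,\kappa\}$, where it reaches $1$ with slope $|L-\kappa|\ge0$, and it is constant afterwards.

\begin{proof}[Proof of the inequalities in Theorem~\ref{thm:sharp}]
Fix $x,x'$. Put $a:=\min\{1,L\|x-x'\|\}$ and $\varphi:=(h(x',\cdot)-a)_+$.
Then $0\le\varphi\le1-a$ and $h(x',\cdot)\le a+\varphi$.
Also $\varphi\le h(x,\cdot)$, by \eqref{eq:h} and $h\ge0$.
Hence \eqref{eq:tv} and (K) give
\[
g(x')-g(x)\ \le\ a+\int\varphi\,\dd(K_{x'}-K_x)
\ \le\ a+(1-a)\min\{1,\kappa\|x-x'\|\}\ =\ \omega(\|x-x'\|).
\]
For $\varepsilon>0$ choose $X\sim P_X$ and $X'\sim Q_X$ with $\E\|X-X'\|\le\rho+\varepsilon$.
By Jensen's inequality,
\[
\risk_Q(f)-\risk_P(f)=\E\bigl[g(X')-g(X)\bigr]\ \le\ \E\,\omega(\|X-X'\|)\ \le\ \omega(\rho+\varepsilon).
\]
Let $\varepsilon\downarrow0$.
\end{proof}

\begin{remark}[What the proof uses]
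The argument needs neither Kantorovich--Rubinstein duality nor an optimal plan, and it never couples the labels.
Integrating a pointwise bound against a coupling is standard; see, for example, the proof of \cite[Theorem~E.3]{LM}.
The expression $1-(1-a)(1-b)$ is familiar from total variation bounds for composed kernels \cite{ART}.
Here it comes from the truncation $\varphi$: once the predictor has used up $a$ of the range of the loss, only $1-a$ is left for the labels.
\end{remark}

\subsection{Attainment}

\begin{proposition}[An extremal family]\label{prop:family}
Let $L,\kappa,\rho\ge0$ and $0\le\varepsilon<\frac12$.
On $\cX=\R$ and $\cY=\{0,1\}$ take
\begin{gather*}
\ell(u,y)=\min\{1,|u-y|\},\qquad f(x)=-Lx,\qquad K_x\{1\}=\min\{1,\kappa|x|\},\\
P_X=(1-\varepsilon)\delta_0+\varepsilon\delta_\rho,\qquad
Q_X=\varepsilon\delta_0+(1-\varepsilon)\delta_\rho.
\end{gather*}
Then \textup{(A1)--(A3)} and \textup{(K)} hold with $L_\ell=1$ and $L_f=L$, and
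\[
\risk_Q(f)-\risk_P(f)=(1-2\varepsilon)\,\omega(\rho).
\]
\end{proposition}

\begin{proof}
Both marginals live on $\{0,\rho\}$, so their distance is at most $\rho$.
Conditions (A2) and (A3) are immediate.
Condition (K) holds because $\TV(K_x,K_{x'})=|K_x\{1\}-K_{x'}\{1\}|$.
At the input $0$, the label and the prediction are both $0$, so $g(0)=0$.
At the input $\rho$, label $1$ has probability $b:=\min\{1,\kappa\rho\}$ and loss $1$, while label $0$ has loss $a:=\min\{1,L\rho\}$.
Thus $g(\rho)=b+(1-b)a=\omega(\rho)$.
The two risks are $\varepsilon\,\omega(\rho)$ and $(1-\varepsilon)\,\omega(\rho)$.
\end{proof}

The choice $\varepsilon=0$ completes the proof of Theorem~\ref{thm:sharp}.
Letting $\varepsilon\downarrow0$ shows that the bound is also optimal among mutually absolutely continuous laws.

\section{Core result II}\label{sec:core2}

\subsection{Transport that keeps labels}

\begin{proof}[Proof of Theorem~\ref{thm:lab}]
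If $(X,Y)\sim P$ and $(X',Y)\sim Q$, then \eqref{eq:h} gives
\[
\risk_Q(f)-\risk_P(f)=\E\bigl[h(X',Y)-h(X,Y)\bigr]\ \le\ L\,\E\|X-X'\|.
\]
Take the infimum over such triples, and then the supremum over $Q$.
\end{proof}

\subsection{The statistical term}

Sampling error appears when the training risk is replaced by its estimate.

\begin{proposition}[Finite-sample form]
Assume \textup{(A2)--(A3)}, with $f$ fixed independently of an i.i.d.\ sample $(X_i,Y_i)_{i\le n}$ from $P$.
Let $\delta\in(0,1)$.
With probability at least $1-\delta$, every $Q$ with $W_1^{\mathrm{lab}}(P,Q)\le\rho$ satisfies
\[
\risk_Q(f)\ \le\ \frac1n\sum_{i=1}^n h(X_i,Y_i)+L\rho+\sqrt{\frac{\log(1/\delta)}{2n}}.
\]
Under \textup{(K)}, the same holds for every $Q$ satisfying \textup{(A1)}, with $\omega(\rho)$ in place of $L\rho$.
\end{proposition}

\begin{proof}
Hoeffding's inequality \cite{Hoeffding} says that an average of $n$ i.i.d.\ variables in $[0,1]$ falls below its mean by $t>0$ or more with probability at most $e^{-2nt^2}$.
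Apply it to $h(X_i,Y_i)$ with $e^{-2nt^2}=\delta$.
The resulting event does not involve $Q$.
Now use Theorem~\ref{thm:lab} or Theorem~\ref{thm:sharp}.
\end{proof}

\section{Core result III}\label{sec:core3}

\subsection{The weakest hypothesis for a linear bound}

With $D$ as in \eqref{eq:D}, adding and subtracting $\int h(x',y)\,K_x(\dd y)$ gives
\begin{equation}\label{eq:split}
g(x')-g(x)=\int\bigl(h(x',y)-h(x,y)\bigr)K_x(\dd y)+D(x,x').
\end{equation}
By \eqref{eq:h}, the integral has absolute value at most $L\|x-x'\|$.

\begin{proof}[Proof of Theorem~\ref{thm:nec}\textup{(i)}]
If $\kappa_f<\infty$, then \eqref{eq:split} gives $g(x')-g(x)\le(L+\kappa_f)\|x-x'\|$.
Average over a coupling of $P_X$ and $Q_X$ and take the infimum over couplings.

Conversely, suppose that $C$ works.
Point masses at $x$ and $x'$, taken in both orders, give $|g(x')-g(x)|\le C\|x-x'\|$.
Then \eqref{eq:split} yields $\kappa_f\le C+L$.
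\end{proof}

\subsection{When the uncorrected bound survives}

\begin{proof}[Proof of Theorem~\ref{thm:nec}\textup{(ii)}]
If $K$ is constant, apply Theorem~\ref{thm:sharp} with $\kappa=0$.

For the converse, take $x,x'$ with $a:=L\|x-x'\|<1$ and a measurable $A\subset\cY$.
Define
\[
f(z):=L\|z-x\|,\qquad \ell(u,y):=\min\{|u|,a\}+(1-a)\mathbf 1_A(y).
\]
This loss lies in $[0,1]$, and (A2)--(A3) hold with $L_\ell=1$ and $L_f=L$.
For $P_X=\delta_x$, $Q_X=\delta_{x'}$ and $\rho=\|x-x'\|$,
\[
\risk_Q(f)-\risk_P(f)=L\rho+(1-a)\bigl(K_{x'}(A)-K_x(A)\bigr).
\]
So \eqref{eq:claim} forces $K_{x'}(A)\le K_x(A)$ for all $A$.
Passing to complements gives $K_{x'}=K_x$.
By convexity, any two points of $\cX$ are joined by finitely many steps with $a<1$.
Hence $K$ is constant.
\end{proof}

\section{The failed step and a barrier}\label{sec:failure}

\subsection{The omitted term}

Theorem~3.9 of \cite{GGRB} rests on Lemma~3.8 there, which asserts $\Lip(g)\le L$.
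The first equality in the proof of that lemma evaluates both $g(x)$ and $g(x')$ by conditioning on $X=x$.
The second value requires conditioning on $X=x'$.
The equality is thus \eqref{eq:split} with $D(x,x')$ left out.
In Proposition~\ref{prop:two}, the retained term is $0$ and $D(0,\rho)=1$.

\begin{remark}[Extent of the failure]
The counterexample does not depend on null sets, constant predictors or steep label laws.
In Proposition~\ref{prop:family}, take any $\kappa,\rho>0$ and any $L$ with $L\rho<1$.
Then
\[
\omega(\rho)=L\rho+(1-L\rho)\min\{1,\kappa\rho\}>L\rho,
\]
so \eqref{eq:claim} fails for all small $\varepsilon>0$.
The risk bound for additive models in \cite[Theorem~5.12]{GGRB} fails as well, since $f\equiv0$ is a centered additive model.
An inequality of the form \eqref{eq:claim} also appears in \cite[Section~4.1]{TRACE}.
Proposition~\ref{prop:two} applies to it when covariate shift has its usual meaning (A1).
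\end{remark}

\subsection{A sampling barrier}

One might try to keep (A1)--(A3) and compute a larger bound from the training sample.
Such a bound must be vacuous even for a constant predictor that never errs.
The argument follows the pattern of Bahadur and Savage \cite{BS}.

\begin{proposition}[Training data cannot replace (K)]\label{prop:barrier}
Let $\cX=[0,1]$ with $P_X$ uniform, and take $\cY,\ell,f$ from Proposition~\ref{prop:two}.
Fix $\rho>0$, $n\ge1$ and $\delta\in(0,1)$.
Let $B$ be a measurable function of $n$ i.i.d.\ labeled observations from $P$.
Suppose that $\Pr\{\risk_Q(f)\le B\}\ge1-\delta$ whenever \textup{(A1)} holds and \textup{(K)} holds for some finite $\kappa$.
Then $\Pr\{B\ge1\}\ge1-\delta$ when $K_x=\delta_0$ for all $x$, although every shifted risk is then $0$.
\end{proposition}

\begin{proof}
Choose a finite $G\subset[0,1]$ such that every point of $[0,1]$ is within $\rho$ of $G$.
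Let $Q_X$ be the image of $P_X$ under rounding to the nearest point of $G$, with ties broken downwards.
Then $W_1(P_X,Q_X)\le\rho$.
For $r>0$ put $K^r_x\{1\}:=(1-\operatorname{dist}(x,G)/r)_+$.
This kernel satisfies (K) with $\kappa=1/r$ and gives $\risk_Q(f)=1$.
So under $K^r$ we have $B\ge1$ with probability at least $1-\delta$.

Under $K^r$, each training label is $1$ with probability at most $2r|G|$.
Resetting all labels to $0$ therefore changes the sample with probability at most $2nr|G|$.
The reset sample has the law given by $K_x=\delta_0$.
Under that law, $\Pr\{B\ge1\}\ge1-\delta-2nr|G|$.
Let $r\downarrow0$.
\end{proof}

\section{Worked examples}\label{sec:examples}

\begin{example}[Logistic labels]
Let $\cX=\R$, $\cY=\{-1,+1\}$ and $K_x\{+1\}=(1+e^{-\theta x})^{-1}$.
The logistic function has slope at most $\frac14$, so (K) holds with $\kappa=|\theta|/4$.
For $f(x)=wx+b$ and the ramp loss $\min\{1,(1-yu)_+\}$ we may take $L=|w|$.
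With $\theta=8$, $w=3$ and $\rho=0.1$, Theorem~\ref{thm:sharp} bounds the growth of risk by $1-0.7\cdot0.8=0.44$.
The additive bound is $0.5$.
\end{example}

\begin{example}[Separated classes]
Suppose that labels are deterministic, and that points of $\cX$ with different labels are at distance at least $\gamma>0$.
Then (K) holds with $\kappa=1/\gamma$.
For covariate shifts within $\cX$, the risk grows by at most $1-(1-L\rho)_+(1-\rho/\gamma)_+$.
\end{example}

\begin{example}[Noiseless regression]
Let $\cY=\R$ and $K_x=\delta_{\eta(x)}$ with $\eta$ Lipschitz, and let $\ell$ be $M$-Lipschitz in the label.
Condition (K) may fail, but \eqref{eq:D} gives $\kappa_f\le M\Lip(\eta)$.
By Theorem~\ref{thm:nec}(i), the risk grows by at most $(L+M\Lip(\eta))\rho$.
For the absolute loss, compare \cite[Lemma~1]{Shen}.
\end{example}

\section{Conclusion}

Under covariate shift, the slopes of the loss and the predictor do not suffice for a risk certificate.
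On a convex domain, the bound $L\rho$ is valid for all losses, predictors and marginals only when labels are independent of inputs.

Two corrections are available, and each has a proof of a few lines.
If transport preserves labels, $L\rho$ is valid.
If labels are redrawn from a $\kappa$-Lipschitz kernel, the exact worst case is $1-(1-L\rho)_+(1-\kappa\rho)_+$.
A network verifier can supply $L$.
By Proposition~\ref{prop:barrier}, a bound on $\kappa$ requires prior knowledge of the labels.

\end{document}
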